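\documentclass[twoside,12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,cite}
\newcommand{\subj}[1]{\par\noindent{\bf AMS Subject Classifications: }#1.}
\newcommand{\keyw}[1]{\par\noindent{\bf Keywords: }#1.}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}
\title{\Large\bf A Converse of Noether's Theorem\\ for Mechanical Control Problems on Time Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}
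\maketitle

\begin{abstract}
We study the control problem with dynamics $x^\Delta=u$ and Lagrangian $\frac12\la Mu,u\ra-V(t,x)$, where $M$ is an invertible symmetric matrix and $V$ is analytic. A conservation law may be any measurable expression in finitely many shifts of the variables. It is required to hold on all time scales with graininess in a given, arbitrarily short, interval. We prove that every such law is, locally and almost everywhere, a function of the Noether integrals of translations, rotations and Galilean boosts in three cases. The first is that of an arbitrary potential in dimension at most three, provided that $M>0$ or $V$ is autonomous. In the second the dimension is arbitrary, $M>0$, and $V$ is autonomous with an equilibrium that is nondegenerate up to translation symmetries and whose nonzero eigenvalues are at most triple. The third is the $N$-body problem in $\R^d$, $d\ge2$, with inverse power interactions. Dimension three is sharp if $M$ may be indefinite. For $M>0$ we give a counterexample in dimension sixteen.
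\end{abstract}

\subj{49K05, 34N05, 39A12, 70H33}

\keyw{Time scales, optimal control, conservation laws, converse of Noether's theorem, $N$-body problem}

\section{Introduction}

Noether's theorem \cite{noether} turns each symmetry of a variational problem into a conserved quantity. Does it give all of them? In continuous time the answer is yes if the transformations may depend on the velocities \cite{olver}, but such symmetries are as hard to find as the conserved quantities themselves. For point symmetries the answer is no, as the Runge--Lenz vector and the integrals of the Toda lattice show. Deciding whether a given potential has further integrals is a classical problem, and results on it usually concern one system and one class of functions. The model is the theorem of Bruns on algebraic integrals of the three-body problem \cite{bruns}.

On the time scales of Hilger \cite{hilger,BP} it has not been clear what the list of conserved quantities should be. Noether's theorem was carried over to discrete time by Logan \cite{logan}, to variational problems on time scales in \cite{BT,BMT}, and to optimal control on time scales by Malinowska and Sidi Ammi \cite{MSA}, whose setting we use. Transformations that leave time unchanged cause no difficulty. For the others, Anerot, Cresson and Pierret \cite{ACP} observed that the quantity proposed in \cite{BT} is not conserved, and corrected it by an integral over the whole past of the extremal. The same difficulty affects \cite[Theorem~4.2]{MSA}, see Remark~\ref{rem:energy}. One would therefore like to know which local expressions are conserved. Is there a substitute for the energy, perhaps involving the graininess? Do any of the hidden integrals of mechanics survive?

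We answer these questions for the Lagrangians $\frac12\la Mu,u\ra-V(t,x)$ with analytic $V$ in the three cases below. We consider measurable laws that hold on all time scales with graininess in some interval. We show that, locally and almost everywhere, they are functions of the Noether integrals of translations, rotations and boosts:
\begin{itemize}
\item for every potential in dimension $n\le3$, if $M$ is positive definite or $V$ is autonomous (Theorem~\ref{thm:three});
\item in every dimension, if $M$ is positive definite and $V$ is autonomous with an equilibrium, nondegenerate up to translation symmetries, whose nonzero eigenvalues have multiplicity at most three (Theorem~\ref{thm:eq});
\item for $N$ bodies in $\R^d$, $d\geq2$, interacting by sums of inverse powers of their distances (Theorem~\ref{thm:bodies}).
\end{itemize}
In the first case no genericity is assumed, and in the second nothing is assumed about resonances or about the size of the symmetry group. Some restriction is necessary: the conclusion fails for $n=4$ with $M$ indefinite (Example~\ref{ex:four}), and for a strictly convex problem with $n=16$ (Example~\ref{ex:sixteen}).

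The closest earlier results come from numerical analysis, since on a discrete time scale our extremals are the orbits of the symplectic Euler method with variable step. Ge and Marsden \cite{GM} proved that a symplectic method conserving the energy reproduces the exact flow up to a change of time, assuming that the system has no other integrals. Yoshida \cite{yoshida} showed that the additional integrals of particular superintegrable systems have no modified counterparts. We count conservation laws by means of a Lie algebra of vector fields, as Marcotte, Gribonval and Peyr\'e \cite{MGP} do for the training dynamics of certain neural networks; see \cite{lost} for the effect of discrete steps in that setting. Our Lie algebra is essentially the one generated by the kinetic and the potential energy, whose universal structure is described in \cite{MM}, and we use the symmetric product of geometric control theory \cite{LM}. The new task is to find its first integrals for an individual, arbitrary potential.

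\section{Preliminaries}

We use the notation of \cite{BP}. Thus $\sigma$, $\rho$ and $\mu$ are the jump operators and the graininess of a time scale $\T$, and $(fg)^\Delta=f^\Delta g^\sigma+fg^\Delta$. The symbols $\nabla$ and $D$, applied to a function of $(t,x)$, refer to $x$ unless we say otherwise.

Let $Q\subset\R^n$ be a connected open set whose complement has measure zero, let $V:\R\times Q\to\R$ be real analytic, and let $M$ be a constant invertible symmetric matrix. We consider the problem
\begin{equation}\label{problem}
\int_{t_0}^{t_1}L(t,x,u)\,\Delta t\longrightarrow\operatorname{extr},\qquad x^\Delta=u,\qquad L=\tfrac12\la Mu,u\ra-V(t,x).
\end{equation}
Its Hamiltonian is $H=\lambda L+\la p^\sigma,u\ra$. As in \cite{MSA}, an extremal is an admissible trajectory satisfying the conditions of the weak maximum principle \cite{HZ}, which here read $p^\Delta=\lambda\nabla V$ and $p^\sigma=-\lambda Mu$. We take $\lambda=1$, since $\lambda=0$ forces $p=0$. With $v=-M^{-1}p$, the extremals are the solutions of
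\begin{equation}\label{system}
x^\Delta=v^\sigma,\qquad v^\Delta=f(t,x),\qquad\text{where } f=-M^{-1}\nabla V.
\end{equation}
At a point with $\mu(t)=h>0$, the triple $z=(t,x,v)$ moves to
\[
\Psi_h(z)=\bigl(t+h,\;x+h(v+hf(t,x)),\;v+hf(t,x)\bigr).
\]
The map $\Psi_h$ is injective, preserves Lebesgue measure, and has an image of full measure.

\begin{definition}
A \emph{Noether integral} of problem \eqref{problem} is a function
\begin{equation}\label{noether}
I=\la\Omega x+a+tb,v\ra-\la b,x\ra-ct,
\end{equation}
where $\Omega$ is a skew-symmetric matrix, $a,b\in\R^n$, $c\in\R$, and
\begin{equation}\label{symmetry}
\la\Omega x+a+tb,f(t,x)\ra=c\qquad\text{on }\R\times Q.
\end{equation}
\end{definition}

By analyticity it suffices to check \eqref{symmetry} on a nonempty open set. The product rule gives $I^\Delta=0$ along every extremal, on every time scale.

\begin{remark}
These quantities are provided by Noether's theorem without transformation of time \cite[Theorem~3.4]{MSA}. For fixed $t$, the flow of the field $M^{-1}(\Omega x+a+tb)$ has the form $x\mapsto R_sx+a_s+tb_s$ with $R_s^TMR_s=M$. By \eqref{symmetry} it changes $V$ by $-cs$. If $u$ is replaced by $R_su+b_s$, then $L$ changes by the delta derivative of
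\[
\la MR_sx,b_s\ra+t\bigl(\tfrac12\la Mb_s,b_s\ra+cs\bigr),
\]
and the resulting conserved quantity is $-I$.
\end{remark}

\section{Local Conservation Laws}

Let $\cI\subset(0,\infty)$ be a nonempty open interval, and consider the time scales whose graininess takes values in $\cI$. By \eqref{system}, an expression in finitely many shifts and delta derivatives of $t,x,u,p$ is a function of $z=(t,x,v)$ and of finitely many neighbouring values of $\mu$. If it is constant along all extremals on all these time scales, then it satisfies the following definition.

\begin{definition}\label{def:law}
A \emph{local conservation law} is a measurable real function $C$ on $(\R\times Q\times\R^n)\times\cI^{2r+1}$, for some $\cI$ and some $r\ge0$, such that
\begin{equation}\label{law}
C(\Psi_{h_0}(z);h_{-r+1},\dots,h_{r+1})=C(z;h_{-r},\dots,h_r)
\end{equation}
for almost all $(z,h_{-r},\dots,h_{r+1})$.
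\end{definition}

\begin{definition}\label{def:converse}
We say that \emph{the converse of Noether's theorem holds} for problem \eqref{problem} if there is an open set $R\subset\R\times Q\times\R^n$ of full measure such that, for $z$ near any point of $R$, every local conservation law coincides almost everywhere with a function of finitely many Noether integrals.
\end{definition}

\begin{remark}
One time scale can be enough. Suppose that $V$ is autonomous and the values of the graininess of $\T$ are dense in $\cI$, as happens for $\T=\{k+\varepsilon\sin k:k\in\Z\}$, $0<\varepsilon<1$, and a suitable $\cI$. A continuous function $C(x,v)$ that is constant along all extremals on $\T$ then satisfies \eqref{law}, by continuity.
\end{remark}

The first step is to separate the two equations in \eqref{system} by giving the second one its own time variable $\theta$. On the space of points $(t,\theta,x,v)$, $x\in Q$, put
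\[
A=\partial_t+v\cdot\partial_x,\qquad B=\partial_\theta+f(t,x)\cdot\partial_v .
\]

\begin{lemma}\label{lem:split}
A local conservation law coincides almost everywhere with a function $C(t,x,v)$. If it is bounded, then
\[
\tilde C(t,\theta,x,v)=C\bigl(t,x,v-(\theta-t)f(t,x)\bigr)
\]
satisfies $A\tilde C=B\tilde C=0$ in the sense of distributions.
\end{lemma}

\begin{proof}
Suppose that $C$ involves only $h_{-r},\dots,h_j$, where $j\ge0$. Then $h_{j+1}$ occurs in \eqref{law} only as the last argument on the left, so $C$ does not depend on that argument. In this way we remove $h_r,\dots,h_0$. Next, the earliest remaining variable occurs only on the right, which removes $h_{-r},\dots,h_{-1}$. Hence $C=C(z)$, and $C\circ\Psi_h=C$ for almost all $(z,h)$ with $h\in\cI$.

Use the coordinates $(h,t,x,v')$, where $h=\theta-t$ and $v'=v-hf$. Then $\tilde C=C(t,x,v')$ and $B=\partial_h$, so $B\tilde C=0$. On the open set $h\in\cI$ we have, almost everywhere,
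\[
\tilde C=C(\Psi_h(t,x,v'))=C(\theta,x-tv+\theta v,v).
\]
This is a function of $\theta$, $x-tv$ and $v$, so $A\tilde C=0$ on that set. On the other hand,
\[
A=-\partial_h+\partial_t+(v'+hf)\cdot\partial_x+\bigl(f-h\,\partial_tf-h\,Df\,(v'+hf)\bigr)\cdot\partial_{v'} .
\]
Thus $A\tilde C$ is a polynomial in $h$ whose coefficients are distributions in $(t,x,v')$. As it vanishes for $h\in\cI$, it vanishes for all $h$.
\end{proof}

\begin{remark}\label{rem:energy}
For autonomous $V$ one has $H\circ\rho=-\frac12\la Mv,v\ra-V(x-h_{-1}v)$ along extremals. This depends on $h_{-1}$ unless $V$ is constant. So the conservation of $H\circ\rho$ stated in \cite[Theorem~4.2]{MSA} fails for every nonconstant autonomous potential.
\end{remark}

We call \emph{joint integral} an analytic function $G$, defined on a connected open set, such that $AG=BG=0$. Put $y=x-tv$, and let $\cN$ be the space of joint integrals of the form
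\begin{equation}\label{N}
\la\Omega y+a,v\ra-\la b,y\ra-c\theta,\qquad \Omega^T=-\Omega .
\end{equation}
A function \eqref{N} belongs to $\cN$ exactly when \eqref{symmetry} holds, and for $\theta=t$ it becomes \eqref{noether}. Up to additive constants, the class \eqref{N} is preserved by linear and Galilean changes of coordinates. We write $d\cN$ for the space of differentials of elements of $\cN$ at a point.

\begin{lemma}\label{lem:criterion}
Suppose that there is a nonempty open set $\mathcal U$ such that every joint integral $G$ with domain in $\mathcal U$ satisfies $dG\in d\cN$ on some nonempty open set. Then the converse of Noether's theorem holds.
\end{lemma}

\begin{proof}
Let $\mathcal L$ be the Lie algebra generated by $A$ and $B$. Let $l$ and $k$ be the largest dimensions of the values of $\mathcal L$ and of $d\cN$ at a point. By analyticity, both are attained on an open set of full measure. This set is invariant under translations in $\theta$, so it is given by a condition $(t,x,v)\in R$. Clearly $l+k\le2n+2$.

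Near a point of $\mathcal U$ in this set, the Frobenius theorem provides $2n+2-l$ independent joint integrals. Each satisfies $dG\in d\cN$ on an open set, hence on the whole neighbourhood, by analyticity. Therefore $l+k=2n+2$.

Let $C$ be a local conservation law. Composing it with $\arctan$, we may assume that it is bounded. By Lemma~\ref{lem:split}, $\mathcal L$ annihilates $\tilde C$. Near a point with $(t,x,v)\in R$ and $\theta=t$, choose coordinates whose first $k$ members $I_1,\dots,I_k$ lie in $\cN$. The other coordinate fields are combinations of elements of $\mathcal L$ with smooth coefficients. Hence $\tilde C=\Phi(I_1,\dots,I_k)$ almost everywhere near that point. In the coordinates $(h,t,x,v')$ neither side depends on $h$, and Fubini's theorem gives the same identity for $C$.
\end{proof}

Lemma~\ref{lem:criterion} allows us to shrink the domain of $G$ whenever it is convenient, and we shall do so without comment.

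Fix a joint integral $G$. A pair $k=(w,g)$, formed by an analytic function and an analytic vector field depending on $(t,x)$, will be called a \emph{kick} if $B_k=w\partial_\theta+g\cdot\partial_v$ annihilates $G$. The pair $(1,f)$ is a kick. Kicks can be added and multiplied by functions of $(t,x)$. A computation gives $[B_k,[A,B_{k'}]]=B_{k*k'}$, where
\begin{equation}\label{product}
k*k'=\bigl(\la\nabla w,g'\ra+\la\nabla w',g\ra,\;g*g'\bigr),\qquad g*g'=Dg\,g'+Dg'\,g .
\end{equation}
So the product of two kicks is a kick.

Since $AG=0$, we regard $G$ as a function of $(\theta,y,v)$, that is, of $\theta$ and the line $\gamma(t)=y+tv$. Below, $s$ and $t$ range over a small interval, and $g[t]$ stands for $g(t,\gamma(t))$. A kick gives vector fields
\[
B_k^s=w[s]\,\partial_\theta+g[s]\cdot(\partial_v-s\,\partial_y),\qquad B_k^sG=0,\qquad B_k^s\gamma(t)=(t-s)g[s].
\]
We encode $dG$ by
\[
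\alpha(t)=G_v-tG_y,\qquad c=-G_\theta .
\]
For the function \eqref{N}, $\alpha(t)=\Omega\gamma(t)+a+tb$. The equation $B_k^tG=0$ becomes
\begin{equation}\label{first}
\la\alpha(t),g[t]\ra=c\,w[t].
\end{equation}
This is condition \eqref{symmetry} along one line. We shall pass from a line to an open set by the following observation.

\begin{lemma}\label{lem:prop}
Let $\pi$, with values in $\R^q$, and $\xi$ be analytic maps, and let $U$ be an analytic function such that $U(\pi,\xi)\equiv0$. Suppose that $X_1,\dots,X_q$ are analytic vector fields, that $X_i\xi=0$, and that $X_1\pi,\dots,X_q\pi$ form a basis at each point. Then, for each point $z$, the function $U(\cdot,\xi(z))$ vanishes near $\pi(z)$.
\end{lemma}

\begin{proof}
Applying the $X_i$, we see that the first derivatives of $U$ in its first argument also vanish at $(\pi,\xi)$, identically. By induction, so do all the higher ones.
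\end{proof}

\section{Converse of Noether's Theorem in Dimension at Most Three}

\begin{theorem}\label{thm:three}
Let $n\le3$, and assume that $M$ is positive definite or that $V$ does not depend on $t$. Then the converse of Noether's theorem holds for problem \eqref{problem}.
\end{theorem}

We shall verify the hypothesis of Lemma~\ref{lem:criterion} for an arbitrary joint integral $G$. It suffices to treat $n=3$. Indeed, for $n<3$ we add free coordinates with unit masses; an element of $\cN$ for the enlarged problem gives one for the original problem, up to a constant, when the new components of $y$ and $v$ are fixed.

Let $S\subset\R^3$ be the span of the values of $f$. By analyticity, it is also the span of the values on any nonempty open set. We choose linear coordinates in which $S$ is spanned by the first $\dim S$ basis vectors, and in which $M=\Id$ if $M$ is positive definite. If $\dim S=2$, the hypothesis of the theorem then says that $f$ is independent of $x_3$ or of $t$.

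\begin{lemma}\label{lem:span}
Let $q=\dim S\ge2$. Suppose that there are kicks $k_1,\dots,k_q$, whose vector parts $g_i$ take values in $S$, and times $s_1,\dots,s_q$ such that the vectors $e_i=g_i[s_i]$ form a basis of $S$ for some line in the domain of $G$. Then $dG\in d\cN$ on a nonempty open set.
\end{lemma}

\begin{proof}
We may assume that the $s_i$ are distinct and that the $e_i$ form a basis for all lines in the domain. For a kick $k=(w,g)$ put
\[
\phi_k(t)=Dg[t]^T\alpha(t)-c\,\nabla w[t].
\]
Differentiating $B_k^sG=0$ with respect to $y$, $v$ and $\theta$, we get $B_k^sG_y=-\phi_k(s)$, $B_k^sG_v=-s\phi_k(s)$ and $B_k^sG_\theta=0$. That is,
\begin{equation}\label{Balpha}
B_k^s\alpha(t)=(t-s)\phi_k(s),\qquad B_k^sc=0 .
\end{equation}
Apply $B_k^s$ to equation \eqref{first} for a kick $k'=(w',g')$ and divide by $t-s$. This yields, for all $s$ and $t$,
\begin{equation}\label{second}
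\la\phi_k(s),g'[t]\ra+\la\phi_{k'}(t),g[s]\ra=0 .
\end{equation}

Let $\Pi$ be the orthogonal projection onto $S$. Define a matrix $\Omega$, analytic in $(\theta,y,v)$, by $\Omega e_i=\Pi\phi_{k_i}(s_i)$ and $\Omega=0$ on $S^\perp$. By \eqref{second}, $\Omega$ is skew-symmetric and
\begin{equation}\label{Omega}
\Pi\phi_{k_j}(t)=\Omega g_j[t]\qquad\text{for all $j$ and $t$}.
\end{equation}
Put $X_i=B_{k_i}^{s_i}$. We claim that $X_i\Omega=0$.

The field $X_i$ annihilates $\gamma(s_i)$, $\alpha(s_i)$ and $c$, hence also $e_i$ and $\phi_{k_i}(s_i)$. Therefore $(X_i\Omega)e_i=0$. A skew-symmetric map of a plane with a nonzero kernel vanishes, which proves the claim for $q=2$.

For $q=3$ we obtain $(X_i\Omega)e=\kappa_i\,e_i\times e$ for all $e$, with scalar functions $\kappa_i$. Apply $X_i$ to \eqref{Omega} with $j=3$ and use \eqref{Balpha}. The result is
\[
\kappa_i\,e_i\times g_3[t]=(t-s_i)\,\Sigma(t)e_i,
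\]
where
\[
\Sigma(t)=\la\alpha(t),D^2g_3[t]\ra-c\,D^2w_3[t]+Dg_3[t]^T\Omega-\Omega\,Dg_3[t]
\]
is a symmetric matrix. For $t$ near $s_3$ we have $\det(e_1,e_2,g_3[t])\ne0$, so the equality $\la\Sigma e_1,e_2\ra=\la\Sigma e_2,e_1\ra$ gives
\[
\frac{\kappa_1}{t-s_1}+\frac{\kappa_2}{t-s_2}=0 .
\]
As $\kappa_1,\kappa_2$ do not depend on $t$ and $s_1\neq s_2$, both vanish. Permuting the indices gives $\kappa_3=0$, and the claim follows.

Now define $a,b\in S$ by $\Pi\alpha(t)=\Omega\gamma(t)+a+tb$. By \eqref{Balpha} and the claim, the $X_i$ annihilate
\[
\xi=(\Omega,\,a,\,b,\,c,\,y-\Pi y,\,v-\Pi v).
\]
For $t$ different from all $s_i$, the vectors $X_i\Pi\gamma(t)=(t-s_i)e_i$ form a basis of $S$. Apply Lemma~\ref{lem:prop}, with $\pi=\Pi\gamma(t)$, to equation \eqref{first} for the kick $(1,f)$. Fixing a point $(\theta,y,v)$ with $v_3\ne0$, and thereby the value of $\xi$, we find that
\begin{equation}\label{almost}
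\la\Omega x+a+tb,f(t,x)\ra=c\qquad\text{for $x\in\gamma(t)+S$ near $\gamma(t)$}.
\end{equation}

If $q=3$, or if $f$ is independent of $x_3$, then \eqref{almost} implies \eqref{symmetry}. Otherwise $q=2$ and $f$ is independent of $t$, and we substitute $t=(x_3-y_3)/v_3$ in \eqref{almost}. This gives \eqref{symmetry} for the field
\[
\Omega x+a+\frac{x_3-y_3}{v_3}\,b-\frac{\la b,x\ra}{v_3}\,(0,0,1),
\]
whose last term is orthogonal to $f$ and makes the linear part skew-symmetric. In all cases we have found $I\in\cN$ with the same $c$ and $\Pi\alpha$ as $G$ at the chosen point. If $q=3$, then $dG=dI$ there. If $q=2$, then $dG-dI$ is a combination of $dy_3$ and $dv_3$, and $y_3,v_3\in\cN$.
\end{proof}

The next lemma is a local form of the fundamental theorem of projective geometry. In it, $D$ refers to all the variables.

\begin{lemma}\label{lem:proj}
Let $f$ be an analytic map from a connected open subset of $\R^m$ to $\R^3$ whose values span $\R^3$. Suppose that $\det(f,Df\,e,D^2f(e,e))\equiv0$ for all $e\in\R^m$. Then $f=g/w$ on some nonempty open set, where $g$ is affine and $w$ is an analytic function without zeros.
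\end{lemma}

\begin{proof}
Where $f_3\neq0$, put $F=(f_1/f_3,f_2/f_3)$. The vectors $DF\,e$ and $D^2F(e,e)$ are always parallel. If $DF$ had rank at most one, $F$ would map an open set to a point or to a curve of zero curvature, and the values of $f$ would lie in a plane. So we may assume that $dF_1$ and $dF_2$ are independent. Since
\[
D^2F_1(e,e)\,dF_2(e)=D^2F_2(e,e)\,dF_1(e),
\]
there is an analytic one-form $\omega$ with $D^2F(e,e)=2\omega(e)DF\,e$.

Put $\Gamma(e,e')=(\partial_{e'}\omega)(e)-\omega(e)\omega(e')$. Differentiating once more, we see that $\Gamma(e,e'')DF\,e'+\Gamma(e',e'')DF\,e$ is symmetric in $e,e',e''$. In particular,
\[
2\Gamma(e,e')DF\,e=\Gamma(e,e)DF\,e'+\Gamma(e',e)DF\,e .
\]
For generic $e,e'$ the vectors $DF\,e$ and $DF\,e'$ are independent. Hence $2\Gamma(e,e')=\Gamma(e',e)$, and so $\Gamma=0$. It follows that $\omega$ is closed, say $\omega=-d\log\ell$, and that the second derivatives of $\ell$ and $\ell F$ vanish. Take $g=(\ell F,\ell)$ and $w=\ell/f_3$.
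\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
If $S=0$, then $c=0$ by \eqref{first}, and all components of $y$ and $v$ belong to $\cN$.

Let $\dim S=1$, so that $f=f_1e$ with $e=(1,0,0)$. Then $y_2,y_3,v_2,v_3\in\cN$, and we only have to match $c$ and the first component $\alpha_1$ of $\alpha$. If $c\equiv0$, then \eqref{first} gives $\alpha_1=0$. Otherwise we may assume that $c\ne0$. Then $w=1/f_1$ satisfies $\alpha_1(t)=c\,w[t]$. Being affine on an open set of lines, $w$ is an affine function of $(t,x)$. The product of the kick $(w,e)$ with itself is $(2\partial_1w,0)$, so $\partial_1w=0$. Hence the field $we-x_1\nabla w$ has the form $\Omega x+a+tb$ with $\Omega$ skew-symmetric, and its scalar product with $f$ equals $1$. At each point, a multiple of the corresponding element of $\cN$ has the same $c$ and $\alpha_1$ as $G$.

Let $\dim S\ge2$. The dimension of the span of the vectors $f[t]$ takes its largest value on a dense open set of lines, by analyticity. This value is at least two, as we see by joining two nearby points at which $f$ has independent values. If it equals $\dim S$, then Lemma~\ref{lem:span} applies with all $k_i=(1,f)$.

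It remains to consider the case in which $S=\R^3$ and $f$ maps each line into a plane. By Lemma~\ref{lem:proj}, applied in the variables $(t,x)$, there is a kick $k=(w,g)=w\cdot(1,f)$ with
\[
g=\Lambda x+g_0+tg_1 .
\]
The vector part of $k*k$ is $2\Lambda g$. The vectors $g[t]$ span the image of the plane generated by $(1,0,y)$ and $(0,1,v)$ under the surjective linear map $(\tau,t,x)\mapsto\Lambda x+\tau g_0+tg_1$. As the line varies, these images include an open set of planes in $\R^3$. If one of these planes is not invariant under $\Lambda$, then Lemma~\ref{lem:span} applies to $k,k,k*k$. If all are invariant, then $\Lambda$ is scalar, and it is nonzero because $S=\R^3$. After a Galilean change of coordinates and a rescaling, $k=(w,x)$. The force is thus central, and $\la\Omega y,v\ra\in\cN$ for every skew-symmetric $\Omega$.

If $c\equiv0$, put $a=b=0$. Otherwise assume that $c\ne0$. By \eqref{first}, $w$ is a polynomial of degree at most two on an open set of lines, hence in $(t,x)$. Since $\frac12k*k-k=(\la\nabla w,x\ra-w,0)$ is a kick, $w$ is homogeneous of degree one in $x$. So $w=\la a+tb,x\ra$, which means that $\la a+tb,f\ra=1$. In both cases the affine function $\beta(t)=\alpha(t)-c(a+tb)$ satisfies $\la\beta(t),\gamma(t)\ra=0$ for all $t$. Where $y$ and $v$ are independent, this says that $\beta(t)=\Omega\gamma(t)$ for a skew-symmetric $\Omega$. Therefore $dG\in d\cN$, and Lemma~\ref{lem:criterion} completes the proof.
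\end{proof}

\begin{example}
For the Kepler problem $M=\Id$ and $f=-x/|x|^3$ in $\R^3$. Condition \eqref{symmetry} forces $a=b=0$ and $c=0$. So every local conservation law is, in the sense of Definition~\ref{def:converse}, a function of $x\times v$. Neither the energy nor the Runge--Lenz vector has a counterpart, whatever corrections by the graininess are allowed.
\end{example}

\begin{example}[Cf.\ \cite{MSA}]
The model of a car has the Lagrangian $u_1^2+u_2^2$ and the dynamics $x_1^\Delta=u_1\cos x_3$, $x_2^\Delta=u_1\sin x_3$, $x_3^\Delta=u_2$. Along a normal extremal, $(p_1,p_2)=2r(\cos\varphi,\sin\varphi)$ is constant. With $v=-p_3/2$ we get
\[
x_3^\Delta=v^\sigma,\qquad v^\Delta=\tfrac12r^2\sin2(x_3-\varphi).
\]
For $r\ne0$ this system has no nonzero Noether integral. By Theorem~\ref{thm:three}, each of its local conservation laws is, up to a null set, locally constant on an open set of full measure.
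\end{example}

The next example shows that Theorem~\ref{thm:three} fails for $n=4$, and also for $n=3$ if the hypothesis on $M$ and $V$ is dropped.

\begin{example}\label{ex:four}
Let $L=u_1u_3+u_2u_4+\frac13(x_1^3+x_2^3)$, so that $f=(0,0,x_1^2,x_2^2)$. Along extremals $v_1$, $v_2$ and $v_1x_2-v_2x_1$ are constant. The functions
\[
\beta_1=v_2^2(3v_1x_2-v_2x_1),\qquad \beta_2=v_1^2(v_1x_2-3v_2x_1)
\]
satisfy $\beta_1^\Delta=2v_1v_2^3$, $\beta_2^\Delta=-2v_1^3v_2$ and $\beta_1x_1^2+\beta_2x_2^2=(v_1x_2-v_2x_1)^3$. By the product rule,
\[
C=\beta_1v_3+\beta_2v_4-2v_1v_2^3x_3+2v_1^3v_2x_4-t(v_1x_2-v_2x_1)^3
\]
is conserved on every time scale. Condition \eqref{symmetry} reads $\xi_3x_1^2+\xi_4x_2^2=c$, where $\xi_3,\xi_4$ are the last two components of $\Omega x+a+tb$. As they are affine, both vanish. So no Noether integral involves $v_3$ or $v_4$, and $C$ is not a function of Noether integrals on any open set.

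Setting $x_1=t$ and $v_1=1$, we obtain the same conclusion for the nonautonomous Lagrangian $\frac12u_3^2+u_2u_4+t^2x_3+\frac13x_2^3$ in the three variables $x_2,x_3,x_4$.
\end{example}

\section{Converse of Noether's Theorem in Arbitrary Dimension}

In this section $M$ is positive definite and $V$ does not depend on $t$. We first show that the bound three is only needed for the eigenspaces at a single equilibrium.

\begin{theorem}\label{thm:eq}
Suppose that $\nabla V(x_*)=0$ at some point $x_*\in Q$, that every nonzero eigenvalue of $M^{-1}D^2V(x_*)$ has multiplicity at most three, and that $\la\nabla V,e\ra\equiv0$ for every $e$ in the kernel of $D^2V(x_*)$. Then the converse of Noether's theorem holds for problem \eqref{problem}.
\end{theorem}

\begin{proof}
We may assume that $M=\Id$ and $x_*=0$. Let $E_0$ be the kernel of $Df(0)$, let $E_1,\dots,E_l$ be its other eigenspaces, and put $E=E_1\oplus\dots\oplus E_l$. In this proof $x_j,v_j,f_j$ denote components in $E_j$. Near the origin, $f$ is a vector field on $E$ whose linear part $\Lambda$ is invertible.

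\emph{Step 1: the fields $x_j$ are kicks.} Let $\cM$ be the module of germs of analytic vector fields at $0\in E$ generated, over the convergent power series, by all $*$-products of two or more copies of $f$. From $(\kappa g)*g'=\kappa\,(g*g')+\la\nabla\kappa,g'\ra g$ we get $\cM*\cM\subset\cM$ and $f*\cM\subset\cM$. By \eqref{product}, for each $g\in\cM$ there is a ball around the origin over which $(0,g)$ is a kick for every joint integral. We use Krull's theorem \cite[Theorem~8.10]{matsumura}: a submodule of a finitely generated module over a Noetherian local ring is closed in the adic topology. Thus a germ belongs to $\cM$ if it can be approximated by elements of $\cM$ to every order.

The powers $\Lambda^k$, $k\ge2$, are linear parts of elements of $\cM$. As $\Lambda$ is invertible, some $g\in\cM$ has the form $x+O(|x|^2)$. If $g=x+g_k+O(|x|^{k+1})$, with $g_k$ homogeneous of degree $k\ge2$, then $\frac12g*g=x+(k+1)g_k+O(|x|^{k+1})$. Hence
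\[
g-\tfrac1k\bigl(\tfrac12g*g-g\bigr)=x+O(|x|^{k+1}).
\]
By induction and Krull's theorem, the radial field $x$ of $E$ lies in $\cM$.

The operator $Tg=x*g$ multiplies terms of degree $k$ by $k+1$, and $P(T)f\in\cM$ for every polynomial $P$ with $P(0)=0$. Prescribing the values of $P$ at $2,3,\dots,k+1$, we can approximate both $f$ and $\Lambda x$ to any order. So they lie in $\cM$. Then $\Lambda^kx\in\cM$ for all $k\ge1$, and consequently $x_j\in\cM$ for $j\ge1$.

\emph{Step 2: reduction to angular momenta.} Let $G$ be a joint integral defined over a sufficiently small ball around the origin. It is annihilated by $f\cdot\partial_v$, hence by $\partial_\theta$. For $j\geq1$ it is annihilated by $x_j\cdot\partial_{v_j}$ and, taking brackets with $A$, by the three fields
\begin{equation}\label{sl2}
x_j\cdot\partial_{v_j},\qquad x_j\cdot\partial_{x_j}-v_j\cdot\partial_{v_j},\qquad v_j\cdot\partial_{x_j}.
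\end{equation}
Hence it is also annihilated by $\partial_t+v_0\cdot\partial_{x_0}$.

Put $m_j=x_j\times v_j$. This is a vector, a scalar or zero, according as $\dim E_j$ is three, two or one. At a generic point $m=(m_1,\dots,m_l)$ is a submersion, and the kernel of its differential in the variables $x_j,v_j$, $j\geq1$, is spanned by the fields \eqref{sl2}. Thus, locally, $G=\Phi(m,y_0,v_0)$. The components of $y_0$ and $v_0$ belong to $\cN$; we treat them as parameters and omit them. With $\zeta_j(x)=x_j\times f_j(x)$ we have $Bm=\zeta$, so
\begin{equation}\label{torque}
\la\nabla\Phi(m),\zeta(x)\ra=0 .
\end{equation}

\emph{Step 3: $B$ annihilates $\nabla\Phi(m)$.} Let $J$ be the set of $j\ge1$ with $\dim E_j=3$. The pairs $(x,m)$ fill an open part of the manifold defined by $\la x_j,m_j\ra=0$, $j\in J$. On it, the differential of the left side of \eqref{torque} equals $\sum_{j\in J}\kappa_j\,d\la x_j,m_j\ra$ for some analytic functions $\kappa_j(x,m)$. That is,
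\begin{equation}\label{multipliers}
\Phi''(m)\zeta(x)=\sum_{j\in J}\kappa_jx_j,\qquad \nabla_{x_j}\la\nabla\Phi(m),\zeta(x)\ra=\kappa_jm_j\quad(j\in J).
\end{equation}
Fix $j\in J$. Let $x^\varepsilon$ be obtained from $x$ by replacing $x_j$ with $x_j+\varepsilon v_j$, which does not change $m$. The first equation in \eqref{multipliers} gives
\begin{align*}
\la\Phi''\zeta(x),\zeta(x^\varepsilon)\ra&=\varepsilon\,\kappa_j(x,m)\la m_j,f_j(x^\varepsilon)\ra,\\
\la\Phi''\zeta(x^\varepsilon),\zeta(x)\ra&=-\varepsilon\,\kappa_j(x^\varepsilon,m)\la m_j,f_j(x)\ra .
\end{align*}
The left sides are equal. Dividing by $\varepsilon$ and letting $\varepsilon\to0$, we obtain $\kappa_j\la m_j,f_j\ra=0$.

If $\zeta_j\not\equiv0$, then $\la m_j,f_j\ra=-\la v_j,\zeta_j\ra$ is generically nonzero, and $\kappa_j=0$. If $\zeta_j\equiv0$, then $V$, and with it $\zeta$, depends on $x_j$ only through $|x_j|$. The left side of the second equation in \eqref{multipliers} is then parallel to $x_j$, which is orthogonal to $m_j$, and again $\kappa_j=0$. Thus $B\nabla\Phi(m)=\Phi''\zeta=0$.

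\emph{Step 4: conclusion.} The map $\xi=\nabla\Phi(m)$ is annihilated by $B$ and by the fields \eqref{sl2}, hence also by $[B,v_j\cdot\partial_{x_j}]$. Among the $x$-components of these fields are $x_j$, $v_j$ and $f_j$. At a generic point these vectors span $E_j$, unless $j\in J$ and $\zeta_j\equiv0$. For such $j$ we use the single variable $|x_j|$ in place of $x_j$. Lemma~\ref{lem:prop}, applied to \eqref{torque}, now shows that for each fixed value of $\xi$ we have $\la\xi,\zeta(x)\ra=0$ on an open set of $x$. So $\la\xi,m\ra\in\cN$. Hence $dG\in d\cN$, and Lemma~\ref{lem:criterion} applies.
\end{proof}

\begin{example}
Consider the periodic chain $M=\Id$, $V=\sum_{i\in\Z/n\Z}U(x_{i+1}-x_i)$, where $U$ is analytic on $\R$ and $U''(0)\ne0$. The origin is an equilibrium with eigenvalues $4U''(0)\sin^2(\pi j/n)$. They are at most double, and the kernel consists of the common translations. So Theorem~\ref{thm:eq} applies. For the Toda lattice, $U(r)=e^r$, condition \eqref{symmetry} forces all components of $\Omega x+a+tb$ to be equal, whence $\Omega=0$. Although the lattice is completely integrable for $\T=\R$, its local conservation laws are functions of $\sum v_i$ and $\sum(x_i-tv_i)$ alone, in the sense of Definition~\ref{def:converse}.
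\end{example}

The gravitational $N$-body problem has no equilibrium, but its complex collisions can be used instead. This gives a counterpart of the theorem of Bruns for measurable laws.

\begin{theorem}\label{thm:bodies}
Consider $N\geq2$ bodies with positive masses in $\R^d$, $d\ge2$, and let
\[
V=\sum_{i<j}U_{ij}(r_{ij}),\qquad r_{ij}=|x_i-x_j|,
\]
where each $U_{ij}(r)$ is a nonzero finite linear combination of powers $r^{-\nu}$, $\nu>0$. Then the converse of Noether's theorem holds. The only Noether integrals needed are those of linear momentum, centre of mass and angular momentum.
\end{theorem}

\begin{proof}
Let $G$ be a joint integral, and let $g_{ij}$ be the linear field $\frac12M^{-1}\nabla r_{ij}^2$. For the kick $(1,f)$, equation \eqref{first} reads
\begin{equation}\label{collision}
\sum_{i<j}\frac{U_{ij}'(r_{ij}[t])}{r_{ij}[t]}\,\beta_{ij}(t)=-c,\qquad \beta_{ij}(t)=\la\alpha(t),g_{ij}[t]\ra .
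\end{equation}
Both $r_{ij}^2[t]$ and $\beta_{ij}(t)$ are real polynomials of degree at most two. For a generic line each $r_{ij}^2[t]$ has two nonreal roots, and no two of these polynomials are proportional. So they have no common roots.

Continue \eqref{collision} analytically to a root $\tau$ of $r_{ij}^2[t]$, along a path that avoids the other roots. All other terms stay bounded, while the coefficient of $\beta_{ij}$ grows like $|t-\tau|^{-1-\nu/2}$ for some $\nu>0$. Hence $\beta_{ij}$ has a double root at $\tau$, and so also at $\bar\tau$. It follows that all $\beta_{ij}$ vanish and $c=0$. Thus $G_\theta=0$ and every $(0,g_{ij})$ is a kick.

Pass to Jacobi coordinates $x=(x_0,X)$, $v=(v_0,Y)$, in which $M=\Id$. Here $x_0$ is proportional to the centre of mass, and $X,Y$ are $(N-1)\times d$ matrices. We have $g_{ij}=(0,S_{ij}X)$, where the $S_{ij}$ form a basis of the symmetric matrices of order $N-1$. So $G$ is annihilated by $SX\cdot\partial_Y$ for every symmetric $S$. Taking two brackets with $A$, we see that it is annihilated by $SY\cdot\partial_X$, and therefore by $\partial_t+v_0\cdot\partial_{x_0}$. Put
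\[
Z=\begin{pmatrix}X\\Y\end{pmatrix},\qquad J=\begin{pmatrix}0&\Id\\-\Id&0\end{pmatrix},\qquad m=Z^TJZ .
\]
The fields $SX\cdot\partial_Y$ and $SY\cdot\partial_X$ generate the symplectic Lie algebra, which consists of the fields $Z\mapsto J^{-1}\Sigma Z$ with $\Sigma$ symmetric. The entries of $m$ are the angular momenta about the centre of mass, and they belong to $\cN$.

Let $Z$ have maximal rank, let $W\in\ker dm$, and put $P=JW$. Then $Z^TP=P^TZ$. As $Z$ or $Z^T$ is injective, $\ker Z\subset\ker P$. So $(e,Ze')\mapsto\la e,Pe'\ra$ is a well-defined bilinear form on $\R^{2N-2}\times\operatorname{im}Z$. It is symmetric on $\operatorname{im}Z$, and hence extends to a symmetric form $\Sigma$. Then $W=J^{-1}\Sigma Z$, so $dG(W)=0$. We conclude that $dG$ is a combination of $dm$, $dy_0$ and $dv_0$. Lemma~\ref{lem:criterion} gives the first assertion. Since this conclusion applies to the elements of $\cN$ themselves, the second follows as well.
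\end{proof}

Finally, convexity alone does not imply the converse of Noether's theorem. The example below rests on the octonionic Hopf fibration, which is known not to come from a group of isometries (see \cite{radeschi}) and which underlies the reduction of the sixteen-dimensional oscillator in \cite{LNP}.

\begin{example}\label{ex:sixteen}
Identify $\R^{16}$ with the pairs of octonions $x=(x',x'')$. Write the nine components of $(|x'|^2-|x''|^2,\,2x'\overline{x''})$ as $\la P_jx,x\ra$ with $P_j$ symmetric. The matrices $P_j$ satisfy $P_iP_j+P_jP_i=2\delta_{ij}\Id$ and generate the full matrix algebra. Differentiating the identity $\sum_j\la P_jx,x\ra^2=|x|^4$, we get $\sum_j\la P_jx,x\ra P_jx=|x|^2x$. Put
\[
L=\tfrac12|u|^2+|x|^2+\sum_{j=1}^9|x+P_jx|^{2j},\qquad C=|x|^2|v|^2-\sum_{j=1}^9\la P_jx,v\ra^2 .
\]
The Lagrangian is strictly convex, and at the origin there are two eigenvalues, each of multiplicity eight.

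The vector $\frac12C_v=|x|^2v-\sum_j\la P_jx,v\ra P_jx$ is orthogonal to $x$ and to all $P_jx$, hence to $f$. Since $C$ is symmetric in $x$ and $v$, also $\la C_x,v\ra=0$. So $C$ is invariant under each $\Psi_h$, and its derivative along \eqref{system} vanishes at right-dense points. It is therefore conserved on every time scale. It is not constant, because the nine vectors $P_jx$ do not span $\R^{16}$.

Yet there is no nonzero Noether integral. The terms of degree zero and one in $x$ in \eqref{symmetry} give $c=0$ and $a=b=0$. The term of degree $2j$ shows that $\Omega$ commutes with $P_j$. Thus $\Omega$ is scalar and skew-symmetric, so it is zero.
\end{example}

\begin{remark}
For positive definite $M$ we do not know whether the converse of Noether's theorem holds for all potentials when $4\le n\le15$, or whether Theorem~\ref{thm:eq} extends to multiplicities between four and seven.
\end{remark}

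\begin{thebibliography}{99}

\bibitem{ACP} B. Anerot, J. Cresson and F. Pierret. A time scales Noether's theorem. arXiv:1609.02698, 2016.

\bibitem{BMT} Z. Bartosiewicz, N. Martins and D. F. M. Torres. The second Euler--Lagrange equation of variational calculus on time scales. {\em Eur. J. Control}, 17(1):9--18, 2011.

\bibitem{BT} Z. Bartosiewicz and D. F. M. Torres. Noether's theorem on time scales. {\em J. Math. Anal. Appl.}, 342(2):1220--1226, 2008.

\bibitem{BP} M. Bohner and A. Peterson. {\em Dynamic Equations on Time Scales}. Birkh\"auser, Boston, 2001.

\bibitem{bruns} H. Bruns. \"Uber die Integrale des Vielk\"orper-Problems. {\em Acta Math.}, 11:25--96, 1887.

\bibitem{GM} Z. Ge and J. E. Marsden. Lie--Poisson Hamilton--Jacobi theory and Lie--Poisson integrators. {\em Phys. Lett. A}, 133(3):134--139, 1988.

\bibitem{hilger} S. Hilger. Analysis on measure chains---a unified approach to continuous and discrete calculus. {\em Results Math.}, 18:18--56, 1990.

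\bibitem{HZ} R. Hilscher and V. Zeidan. Weak maximum principle and accessory problem for control problems on time scales. {\em Nonlinear Anal.}, 70(9):3209--3226, 2009.

\bibitem{LNP} V.-H. Le, T.-S. Nguyen and N.-H. Phan. A hidden non-Abelian monopole in a 16-dimensional isotropic harmonic oscillator. {\em J. Phys. A}, 42:175204, 2009.

\bibitem{LM} A. D. Lewis and R. M. Murray. Configuration controllability of simple mechanical control systems. {\em SIAM J. Control Optim.}, 35(3):766--790, 1997.

\bibitem{logan} J. D. Logan. First integrals in the discrete variational calculus. {\em Aequationes Math.}, 9:210--220, 1973.

\bibitem{lost} Lost in discretization: Which conservation laws survive gradient steps? Preprint, arXiv:2612.47272.

\bibitem{MSA} A. B. Malinowska and M. R. Sidi Ammi. Noether's theorem for control problems on time scales. {\em Int. J. Difference Equ.}, 9(1), 2014.

\bibitem{MGP} S. Marcotte, R. Gribonval and G. Peyr\'e. Keep the momentum: Conservation laws beyond Euclidean gradient flows. In {\em Proceedings of the 41st International Conference on Machine Learning}, 2024.

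\bibitem{matsumura} H. Matsumura. {\em Commutative Ring Theory}. Cambridge University Press, Cambridge, 1986.

\bibitem{MM} R. I. McLachlan and A. Murua. The Lie algebra of classical mechanics. arXiv:1905.07554, 2019.

\bibitem{noether} E. Noether. Invariante Variationsprobleme. {\em Nachr. Ges. Wiss. G\"ottingen, Math.-Phys. Kl.}, 235--257, 1918.

\bibitem{olver} P. J. Olver. {\em Applications of Lie Groups to Differential Equations}. Second edition, Springer, New York, 1993.

\bibitem{radeschi} M. Radeschi. Clifford algebras and new singular Riemannian foliations in spheres. {\em Geom. Funct. Anal.}, 24(5):1660--1682, 2014.

\bibitem{yoshida} H. Yoshida. Non-existence of the modified first integral by symplectic integration methods. {\em Phys. Lett. A}, 282:276--283, 2001; II: Kepler problem. {\em Celestial Mech. Dynam. Astronom.}, 83:355--364, 2002.

\end{thebibliography}

\end{document}
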